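\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\allowdisplaybreaks

\begin{document}

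\title{Central Limit Theorems For Strong Mixing Fields On Graphs:\\
Expanders And The Critical Mixing Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when strong mixing with respect to the graph metric forces sums of random variables on graphs of bounded degree to be asymptotically normal. Mixing without any rate suffices if and only if the observed nodes contain no expanders of proportional size. In particular, no rate is needed on exponentially growing trees. On the class of all graphs with degrees at most $A+1$, a bound $\bar\alpha(n)$ on the mixing coefficients suffices if and only if $\liminf_n \bar\alpha(n)A^{n/2}=0$. The variables need not be stationary, and the only moment assumption is uniform integrability of their squares.
\end{abstract}

\vspace{1cm}

Central limit theorems for mixing random fields on a lattice are of two kinds. Those of the first kind prescribe a mixing rate. \cite{bolthausen} uses Stein's method and requires, among other conditions, that a mixing coefficient at distance $n$ is small compared with the inverse volume of a ball of radius $n$. Those of the second kind need no rate, but control the dependence between interlaced sets of arbitrary size, see \cite{bradley92}, \cite{peligrad} and \cite{bradleytone}.

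Several results are available for other graphs. \cite{doukhan} adapt Bolthausen's estimates to transitive graphs, and \cite{reddy} treat Cayley graphs of polynomial growth. \cite{kms} consider general networks and balance the decay of dependence against the growth of neighborhoods. For random networks with expected degrees at most $\pi$, $\pi\ge1$, their Condition~NF asks for a decay of order $(\pi+\epsilon)^{-qn}$ with a certain $q>3$. Their framework allows unbounded degrees and a weaker notion of dependence than ours.

Our starting point is the work of \cite{krebs}, who proves a Bernstein inequality on exponentially growing graphs. These are trees with $A$ children per node, to which edges of bounded length may be added. His mixing coefficient is of the interlaced type. He shows that his graphs admit no embedding into a lattice of the kind that would preserve mixing, and he compensates for their growth by a fast decay of the coefficients. This raises a question which appears to be new: \emph{on which graphs does this mixing condition by itself make sums Gaussian, and which rate is needed on the others?}

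It turns out that exponential growth is harmless and that expanders are the only obstruction (Theorem~\ref{ThmDichotomy}). On the graphs of Krebs any decay suffices. This becomes false, even for exponential decay, if the bound on the length of the additional edges is dropped (Corollary~\ref{CorTree}). On arbitrary graphs of bounded degree it suffices that the coefficients are small compared with the inverse \emph{square root} of the volume of balls, along some sequence of radii. For degrees at most $A+1$ this gives the rate $o(A^{-n/2})$, and no bound $\delta A^{-n/2}$ with $\delta>0$ is enough (Theorem~\ref{ThmRate}).

The proofs compare the sum with two randomly thinned versions of itself whose supports are far apart. The idea of splitting an index set at random under interlaced mixing goes back to \cite{bradley92} and \cite{brycsmolenski}. Here it leads to an approximate functional equation for the limiting characteristic function, in the spirit of the characterization of the normal law by \cite{kac}.

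Section~\ref{Introduction} contains the definitions and the counterexamples. The limit theorems are proved in Section~\ref{Main}. Appendix~\ref{Appendix} collects the standard tools.

\section{Introduction}\label{Introduction}

Fix an integer $A\ge2$. A \emph{sampling sequence} consists of graphs $G_k$, $k\in\N$, with all degrees at most $A+1$, and of finite sets $V_k$ of nodes of $G_k$ with $N_k\coloneqq|V_k|\to\infty$. The $G_k$ may all be the same infinite graph. We write $d$ for the graph metric of $G_k$ and put
\[
b(n)\coloneqq\sup_k\max_{v\in V_k}|\{u\in V_k: d(u,v)<n\}|\le 2A^n,\qquad n\in\N_+ .
\]
An \emph{array} is a sequence of real random fields $Z^k=\{Z^k_v:v\in V_k\}$ with uniformly integrable squares, that is,
\[
\omega(H)\coloneqq\sup_{k,v}\E\big[(Z^k_v)^2\,\ind\{|Z^k_v|>H\}\big]\to0\quad\text{as }H\to\infty .
\]
We put $K\coloneqq\sup_{k,v}\E(Z_v^k)^2<\infty$ and usually omit the superscript $k$. Let $\cF(I)\coloneqq\sigma(Z_v:v\in I)$. The mixing coefficients are those used by \cite{krebs},
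\[
\alpha_k(n)\coloneqq\sup_{\substack{I,J\subseteq V_k\\ d(I,J)\ge n}}\ \sup_{\substack{F\in\cF(I)\\F'\in\cF(J)}}|\p(F\cap F')-\p(F)\p(F')|,
\qquad \alpha(n)\coloneqq\limsup_{k\to\infty}\alpha_k(n).
\]
The array is \emph{strong mixing} if $\alpha(n)\to0$. Replacing the inner supremum by the maximal correlation $\rho(\cF(I),\cF(J))$ defines coefficients $\rho_k(n)\ge\alpha_k(n)$. For a single field on all nodes of a graph $G$ we write $\alpha_G(n)$. Finally, $S(U)\coloneqq\sum_{v\in U}Z_v$ and $S_k\coloneqq S(V_k)$.

\begin{definition}[Asymptotic normality]
Let $m_k$ be a median of $S_k$. The array is \emph{asymptotically normal} if the variables
\[
W_k\coloneqq (S_k-m_k)/\sqrt{N_k}
\]
are tight and each weak limit point is a law $\cN(0,\sigma^2)$ with $\sigma\ge0$.
\end{definition}

The choice of $m_k$ is irrelevant, because a normal law has only one median. Without a mixing rate one cannot center at the mean. For instance, let all $Z_v$ equal $1$ with probability $N_k^{-1/4}$, and let them be independent fair signs otherwise. Then $\alpha_k(1)\le N_k^{-1/4}$ and $S_k/\sqrt{N_k}\Rightarrow\cN(0,1)$, but $\E S_k=N_k^{3/4}$. We recover the usual standardization in Corollaries~\ref{CorRho} and~\ref{CorTree}.

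We come to the geometry. A finite graph with node set $U$ is a \emph{$c$-expander} if each $X\subseteq U$ with $|X|\le|U|/2$ has at least $c|X|$ neighbors in $U\setminus X$. Let $G_k^{(r)}$ be the graph on $V_k$ in which distinct nodes $u,v$ are adjacent if $d(u,v)\le r$.

\begin{definition}[Expanders and fragmentation]
A sampling sequence \emph{contains expanders} if there are $r\in\N_+$ and $c>0$ such that, for infinitely many $k$, some $U_k\subseteq V_k$ with $|U_k|\ge cN_k$ induces a $c$-expander in $G_k^{(r)}$.

It is \emph{fragmentable} if, for all $r\in\N_+$ and $\epsilon>0$ and all sufficiently large $k$, one can delete at most $\epsilon N_k$ nodes from $G_k^{(r)}$ so that each remaining component has at most $\epsilon N_k$ nodes.
\end{definition}

If $V_k$ is the whole node set of $G_k$, it is enough to check fragmentability for $r=1$, since one can also delete the $r$-neighborhoods of the deleted nodes. In this case the property says that $G_k$ has treewidth $o(N_k)$. For this and for the standard argument behind the next lemma, compare \cite{boettcher}.

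\begin{lemma}\label{LemCut}
A sampling sequence which does not contain expanders is fragmentable.
\end{lemma}
\begin{proof}
Fix $r$ and $\epsilon\in(0,1)$, and put $c\coloneqq\epsilon/(1+\log_2(1/\epsilon))$. For large $k$, no set of more than $\epsilon N_k$ nodes induces a $c$-expander in $G_k^{(r)}$. Start with the single part $V_k$. As long as some part $U$ has more than $\epsilon N_k$ nodes, choose $X\subseteq U$ with $|X|\le|U|/2$ and with fewer than $c|X|$ neighbors in $U\setminus X$. Delete these neighbors, and replace $U$ by $X$ and the rest of $U$. No edge joins different parts. Each time a node belongs to $X$, the size of its part is at least halved, so this happens at most $1+\log_2(1/\epsilon)$ times. Hence at most $\epsilon N_k$ nodes are deleted in total.
\end{proof}

All our counterexamples are built from one mixture of two i.i.d.\ fields. Let $U$ be a finite set, let $\theta\in(0,1)$ and let $\eta$ be a fair sign. Given $\eta$, let $Z_v$, $v\in U$, be independent signs with mean $\eta\theta/\sqrt{|U|}$. We call this the \emph{hidden sign field} on $U$. The sign shifts the normalized sum by a constant amount, but a small fraction of the nodes reveals almost nothing about it.

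\begin{lemma}\label{LemHidden}
For the hidden sign field and disjoint sets $I,J\subseteq U$,
\begin{equation}\label{EqRho}
\rho(\cF(I),\cF(J))\le2\theta^2\,\frac{\sqrt{|I||J|}}{|U|}.
\end{equation}
As $|U|\to\infty$, the characteristic function of $S(U)/\sqrt{|U|}$ converges locally uniformly to $e^{-t^2/2}\cos(\theta t)$.
\end{lemma}
\begin{proof}
Let $p_\pm$ be the probability functions of $Z_I=(Z_v)_{v\in I}$ given $\eta=\pm1$, and let $g_I\coloneqq(p_+-p_-)/(p_++p_-)$. By conditional independence, the law of $(Z_I,Z_J)$ has the density
\[
\tfrac12(1+g_I)(1+g_J)+\tfrac12(1-g_I)(1-g_J)=1+g_Ig_J
\]
with respect to the product of its marginals. So the maximal correlation is at most $\|g_I(Z_I)\|_2\|g_J(Z_J)\|_2$. Moreover,
\[
\E g_I(Z_I)^2=\sum\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\sum(\sqrt{p_+}-\sqrt{p_-})^2
=2-2\Big(1-\frac{\theta^2}{|U|}\Big)^{|I|/2}\le\frac{2\theta^2|I|}{|U|}.
\]
This proves \eqref{EqRho}. Given $\eta$, the normalized sum converges in law to $\cN(\eta\theta,1)$, which gives the second claim.
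\end{proof}

In an expander, one of two distant sets must be small, so \eqref{EqRho} is a mixing bound. The same observation makes the averaging projection of an expander a quasi-local operator in coarse geometry, see \cite{li}.

\begin{proposition}\label{PropCounter}
In each of the following cases there is an array of fair signs which is not asymptotically normal and satisfies the stated bound for all $n\in\N_+$.
\begin{enumerate}
\item On every sampling sequence which contains expanders: $\sup_k\rho_k(n)\le Ce^{-c'n}$ for some $C,c'>0$.
\item For every $\delta>0$, on a suitable sequence of $(A+1)$-regular graphs: $\sup_k\rho_k(n)\le\delta A^{-n/2}$.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) Put the hidden sign field with $\theta=1/2$ on each $U_k$, and independent fair signs on all other nodes. Let $I,J\subseteq U_k$ with $d(I,J)\ge n$, and let $j$ be the largest integer with $2jr<n$. The $j$-neighborhoods of $I$ and $J$ in the expander are disjoint, so one of them has at most $|U_k|/2$ nodes. By expansion, $\min(|I|,|J|)\le(1+c)^{-j}|U_k|$. Now \eqref{EqRho} gives exponential decay, and by Proposition~\ref{PropTools}(2) the nodes outside $U_k$ do not affect the bound.

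Along a subsequence, $|U_k|/N_k\to\kappa\ge c$. The characteristic function of $S_k/\sqrt{N_k}$ then tends to $e^{-t^2/2}\cos(\theta\sqrt\kappa\,t)$. This function has a zero, so no centering produces a normal limit.

(2) By \cite{mss}, there are arbitrarily large $(A+1)$-regular bipartite graphs $G_k$ whose adjacency matrix $M_k$ has the simple eigenvalues $\pm(A+1)$ and all other eigenvalues in $[-2\sqrt A,2\sqrt A]$. Let $V_k$ be the whole node set and let it carry the hidden sign field. As in (1), this array is not asymptotically normal.

We use the Chebyshev polynomials $T_j$ as in the diameter bound of \cite{lps}. Let $d(I,J)\ge n\ge2$ and
\[
P(x)\coloneqq(x+A+1)\,T_{n-2}\big(x/(2\sqrt A)\big).
\]
Since $P$ has degree $n-1$, we have $\langle\ind_I,P(M_k)\ind_J\rangle=0$. Furthermore, $P(-A-1)=0$, and $|P|\le2(A+1)$ on $[-2\sqrt A,2\sqrt A]$. The identity $T_j((z+z^{-1})/2)=(z^j+z^{-j})/2$ with $z=\sqrt A$ gives $P(A+1)\ge(A+1)A^{n/2-1}$. The spectral decomposition of $M_k$ therefore yields
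\[
(A+1)A^{n/2-1}\,\frac{|I||J|}{N_k}\le2(A+1)\sqrt{|I||J|}.
\]
Together with \eqref{EqRho} this shows $\rho_k(n)\le4\theta^2A^{1-n/2}$. For $n=1$ the same bound is immediate from \eqref{EqRho}. It remains to choose $\theta$ small.
\end{proof}

The next section shows that there are no further obstructions, either in the geometry or in the rate.

\section{Central limit theorems for graphs of bounded degree}\label{Main}

We begin with the random thinning. Fix $k$, $n$ and a real number $b\ge b(n)$. Put $B(v)\coloneqq\{u\in V_k:d(u,v)<n\}$ and $p\coloneqq1/(2b)$. Let $\xi_v$, $v\in V_k$, be i.i.d.\ Bernoulli variables with parameter $p$, independent of $Z$. Define the weights
\[
x_v\coloneqq\frac{\xi_v}{p},\qquad y_v\coloneqq\prod_{u\in B(v)}\frac{1-\xi_u}{1-p}.
\]
They have mean one, and $0\le x_v\le2b$, $0\le y_v\le2$. For every value of $\xi$, \emph{the supports of $x$ and $y$ are at distance at least $n$}. Joining $u$ and $v$ whenever $B(u)\cap B(v)\ne\emptyset$ gives a dependency graph for the pairs $(x_v,y_v)$, and its closed neighborhoods have at most $b^2$ elements. A direct computation shows
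\begin{equation}\label{EqCov}
\begin{gathered}
\Cov(x_u,x_v)=(2b-1)\ind\{u=v\},\qquad\Cov(x_u,y_v)=-\ind\{d(u,v)<n\},\\
0\le\Cov(y_u,y_v)=(1-p)^{-|B(u)\cap B(v)|}-1\le2p\,|B(u)\cap B(v)|.
\end{gathered}
\end{equation}
Since $\sum_v|B(u)\cap B(v)|\le b^2$, the covariance matrices of $x$ and of $y$ have absolute row sums at most $2b$. Consequently,
\begin{equation}\label{EqNoise}
\E\Big(\sum_v(a_v-1)z_v\Big)^2\le2b\sum_vz_v^2\qquad\text{for }a\in\{x,y\},\ z\in\R^{V_k}.
\end{equation}
We write $aZ$ for the field $(a_vZ_v)_v$.

\begin{lemma}\label{LemThin}
Let $\Phi:\R^{V_k}\to\R$ be measurable and put $\Delta\coloneqq\max_{a\in\{x,y\}}|\Phi(aZ)-\Phi(Z)|$. For $s\in\R$ and $\delta>0$,
\begin{equation}\label{EqTwoSets}
\p(\Phi(Z)>s+4\delta)\,\p(\Phi(Z)\le s)\le\alpha_k(n)+3\,\p(\Delta>\delta).
\end{equation}
In particular, if the $c_v$ are real numbers and $m$ is a median of $\sum_vc_vZ_v$, then for all $n\in\N_+$ and $t>0$
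\begin{equation}\label{EqCheb}
\p\Big(\Big|\sum_vc_vZ_v-m\Big|>t\Big)\le4\alpha_k(n)+\frac{768\,b(n)K}{t^2}\sum_vc_v^2 .
\end{equation}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{LemThin}]
Condition on $\xi$, which does not change the law of $Z$. Let $q$ be the conditional probability of $\{\Delta>\delta\}$. The events $F\coloneqq\{\Phi(xZ)>s+3\delta\}$ and $F'\coloneqq\{\Phi(yZ)\le s+\delta\}$ depend on sets at distance at least $n$, and $\Delta>\delta$ on $F\cap F'$. Hence $\p(F\,|\,\xi)\,\p(F'\,|\,\xi)\le\alpha_k(n)+q$. The two factors on the left of \eqref{EqTwoSets} are at most $\p(F\,|\,\xi)+q$ and $\p(F'\,|\,\xi)+q$, respectively, and both are at most one. So their product is at most $\alpha_k(n)+3q$. Averaging over $\xi$ gives \eqref{EqTwoSets}.

For \eqref{EqCheb}, take $\Phi(z)=\pm\sum_vc_vz_v$, $s=\pm m$, $\delta=t/4$ and $b=b(n)$. Then $\p(\Phi(Z)\le s)\ge1/2$, and $\p(\Delta>\delta)\le64\,bKt^{-2}\sum_vc_v^2$ by \eqref{EqNoise}.
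\end{proof}

By \eqref{EqCheb}, \emph{the sequence $(W_k)$ is tight for every strong mixing array}: let first $k$, then $t$ and then $n$ tend to infinity. It remains to identify the limit points.

For this purpose we may assume that the array is \emph{symmetric}, meaning that $Z^k$ and $-Z^k$ have the same law. Indeed, let $Z'$ be an independent copy of $Z$. The field $Z-Z'$ is symmetric, its covariances are twice those of $Z$, and its mixing coefficients are at most $2\alpha_k(n)$ by Proposition~\ref{PropTools}(2). If $W_k\Rightarrow W$ along a subsequence, then the normalized sums of $Z-Z'$ converge to $W-W'$, where $W'$ is an independent copy of $W$. If $W-W'$ has the law $\cN(0,2\sigma^2)$, then $W$ is normal with variance $\sigma^2$ by Cram\'er's decomposition theorem. Its mean is zero because zero is a median of $W$. For a symmetric array, zero is a median of every weighted sum, and we take $m_k=0$.

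The next lemma is the main step. It involves the truncated variance
\[
\Gamma_k(n)\coloneqq\frac1{N_k}\sum_{u,v\in V_k:\ d(u,v)<n}\Cov(Z_u,Z_v),\qquad|\Gamma_k(n)|\le b(n)K.
\]

\begin{lemma}[Approximate functional equation]\label{LemFunctional}
Let the array be symmetric and strong mixing, and let $W_k$ converge in law to a variable with characteristic function $\phi$. There is a constant $C_0$ with the following property. If $n\in\N_+$, $b\ge b(n)$, $h\coloneqq b^{-1/2}$ and $\gamma$ is a limit point of $(\Gamma_k(n))_k$, then
\begin{equation}\label{EqFunctional}
\big|\phi(t+h)\,e^{\gamma ht}-\phi(t)\phi(h)\big|\le C_0\,\alpha(n)\qquad\text{for all }|t|\le1.
\end{equation}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{LemFunctional}]
Let $Z'$ be a copy of $Z$ which is independent of $(Z,\xi)$, and let $W_k'$ be its normalized sum. The errors caused by the thinning are
\[
X_k\coloneqq\sum_v\frac{(x_v-1)Z_v}{\sqrt{N_k}},\qquad
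Y_k\coloneqq\sum_v\frac{(y_v-1)Z_v}{\sqrt{N_k}},\qquad
Y_k'\coloneqq\sum_v\frac{(y_v-1)Z'_v}{\sqrt{N_k}}.
\]
Their second moments are at most $2bK$ by \eqref{EqNoise}. Pass to a subsequence along which $\Gamma_k(n)\to\gamma$, $\E X_k^2\to\lambda$ and $\E Y_k^2=\E (Y_k')^2\to\tau$. Since $\E Z_v=0$, we obtain from \eqref{EqCov} that $\E X_kY_k=-\Gamma_k(n)$ and $\E X_kY_k'=\E Y_kY_k'=0$.

\emph{Step 1: the conditional covariances become deterministic.} Given $(Z,Z')$, the vector $(X_k,Y_k,Y_k')$ is centered. Each entry of its conditional covariance matrix has the form
\[
Q_k=\frac1{N_k}\sum_uR_u,\qquad R_u=\sum_{v:\,B(u)\cap B(v)\ne\emptyset}c_{uv}\,\zeta_u\tilde\zeta_v,
\]
where $\zeta,\tilde\zeta\in\{Z,Z'\}$ and the $c_{uv}$ are constants with $|c_{uv}|\le2b$. We claim that $Q_k-\E Q_k\to0$ in $L^1$. Truncating both fields at level $H$ changes $Q_k$ by at most $4b^3\sqrt{K\omega(H)}$ in $L^1$. So it suffices to prove the claim for bounded fields. Then the $R_u$ are uniformly bounded, and $R_u$ depends only on nodes within distance $2n$ of $u$. Proposition~\ref{PropTools}(1) and (2) give $|\Cov(R_u,R_w)|\le C\alpha_k(l)$ if $d(u,w)\ge l+4n$, with $C$ independent of $k$ and $l$. For fixed $l$ there are only $\cO(N_k)$ other pairs. Thus $\limsup_k\Var Q_k\le C\alpha(l)$ for every $l$, and the claim follows.

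\emph{Step 2: the errors become Gaussian and independent of the fields.} Fix $s,t,t'\in\R$ and apply Proposition~\ref{PropLocal} to $sX_k+tY_k+t'Y_k'$, conditionally on $(Z,Z')$. The error term is at most a constant multiple of $N_k^{-3/2}\sum_v(|Z_v|^3+|Z_v'|^3)$. This tends to zero in probability, because $N_k^{-1}\sum_vZ_v^2$ is bounded in $L^1$ and
$\p(\max_v|Z_v|>\epsilon\sqrt{N_k})\le\epsilon^{-2}\omega(\epsilon\sqrt{N_k})\to0$.
By Step~1 and bounded convergence,
\begin{equation}\label{EqCondCF}
\E\big[e^{i(sX_k+tY_k+t'Y_k')}\,\big|\,Z,Z'\big]\to g(s,t,t')\coloneqq\exp\Big\{-\frac{\lambda s^2+\tau t^2+\tau t'^2}{2}+\gamma st\Big\}
\end{equation}
in $L^1$.

\emph{Step 3: a bound on $\tau$ which does not depend on $n$ or $b$.} Choose $n_0$ with $\alpha(n_0)\le1/16$, and $t_0>0$ with $768\,b(n_0)K/t_0^2\le1/4$. Given $\xi$, the variable $Y_k$ is a weighted sum of the $Z_v$. Its weights have modulus at most $N_k^{-1/2}$, since $0\le y_v\le2$. Applying \eqref{EqCheb} at the distance $n_0$, we find $\limsup_k\p(|Y_k|>t_0)\le1/2$. On the other hand, $Y_k\Rightarrow\cN(0,\tau)$ by \eqref{EqCondCF}. Hence $\tau\le4t_0^2$. Since also $\lambda h^2\le2K$,
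\begin{equation}\label{EqLowerG}
g(h,0,t)\ge\exp\{-K-2t_0^2\}\qquad\text{for }|t|\le1.
\end{equation}

\emph{Step 4: mixing at distance $n$.} Given $\xi$, the variables $W_k+X_k=N_k^{-1/2}\sum_vx_vZ_v$ and $W_k+Y_k=N_k^{-1/2}\sum_vy_vZ_v$ depend on sets at distance at least $n$. Proposition~\ref{PropTools}(1), averaged over $\xi$, gives
\[
\Big|\E e^{ih(W_k+X_k)+it(W_k+Y_k)}-\E e^{ih(W_k+X_k)+it(W_k'+Y_k')}\Big|\le16\,\alpha_k(n).
\]
Now condition on $(Z,Z')$ and use \eqref{EqCondCF}. The first expectation tends to $\phi(t+h)g(h,t,0)$ and the second to $\phi(h)\phi(t)g(h,0,t)$. As $g(h,t,0)=e^{\gamma ht}g(h,0,t)$, the bound \eqref{EqLowerG} yields \eqref{EqFunctional} with $C_0=16\exp\{K+2t_0^2\}$.
\end{proof}

It takes about $1/h=\sqrt b$ steps of length $h$ to reach a fixed argument $t$, and by \eqref{EqFunctional} each step costs an error of order $\alpha(n)$. This is the origin of the square root in our first main result.

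\begin{theorem}[The critical mixing rate]\label{ThmRate}
\leavevmode
\begin{enumerate}
\item Suppose that $\alpha(n_i)\sqrt{b(n_i)}\to0$ for some sequence $n_i\to\infty$. Then the array is asymptotically normal. If $W_k\Rightarrow\cN(0,\sigma^2)$ along a subsequence, then along this subsequence
\begin{equation}\label{EqVariance}
\lim_{i\to\infty}\limsup_{k\to\infty}|\Gamma_k(n_i)-\sigma^2|=0.
\end{equation}
\item Let $\bar\alpha(n)$, $n\in\N_+$, be positive numbers. All arrays on graphs with degrees at most $A+1$ which satisfy $\sup_k\alpha_k(n)\le\bar\alpha(n)$ for every $n$ are asymptotically normal if and only if
\[
\liminf_{n\to\infty}\bar\alpha(n)\,A^{n/2}=0.
\]
\end{enumerate}
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{ThmRate}]
(1) The array is strong mixing, since $b(n)\ge1$ and $\alpha$ is nonincreasing. We may assume that it is symmetric. After passing to a subsequence, $W_k$ converges in law, and the limiting characteristic function $\phi$ is real and even. Choose $t_1\in(0,1]$ with $\phi\ge1/2$ on $[-2t_1,2t_1]$, and put $\ell\coloneqq\log\phi$ on this interval.

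Choose $b_i\ge b(n_i)$ such that $b_i\to\infty$ and still $\alpha(n_i)\sqrt{b_i}\to0$. Put $h_i\coloneqq b_i^{-1/2}$, and let $\gamma_i$ be an arbitrary limit point of $(\Gamma_k(n_i))_k$. Taking logarithms in \eqref{EqFunctional} gives, as $i\to\infty$ and uniformly in $|t|\le t_1$,
\begin{equation}\label{EqLog}
\ell(t+h_i)-\ell(t)-\ell(h_i)+\gamma_ih_it=\cO(\alpha(n_i))=o(h_i).
\end{equation}
The choice $t=-h_i$ shows that $\ell(h_i)+\gamma_ih_i^2/2=o(h_i)$. Adding this to \eqref{EqLog}, we see that $f_i(t)\coloneqq\ell(t)+\gamma_it^2/2$ satisfies
\[
f_i(t+h_i)-f_i(t)=o(h_i)\qquad\text{uniformly in }|t|\le t_1 .
\]
Fix $t\in(0,t_1]$ and put $s_i\coloneqq h_i\lfloor t/h_i\rfloor$, so that $s_i\to t$. Since $f_i(0)=0$, summing $\lfloor t/h_i\rfloor$ increments gives $f_i(s_i)\to0$. By the continuity of $\ell$ this means
\[
\gamma_i\to-2\ell(t)/t^2 .
\]
The left side does not depend on $t$. Hence $\phi(t)=e^{-\sigma^2t^2/2}$ on $[-t_1,t_1]$, with $\sigma^2=\lim_i\gamma_i\ge0$. The limit law therefore has the moments of $\cN(0,\sigma^2)$ and so equals $\cN(0,\sigma^2)$. Since the limit points $\gamma_i$ were arbitrary, \eqref{EqVariance} follows as well.

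(2) If the lower limit is zero, apply (1) with $b(n)\le2A^n$. Otherwise $\inf_n\bar\alpha(n)A^{n/2}>0$, and Proposition~\ref{PropCounter}(2) provides a counterexample.
\end{proof}

The second main result characterizes the sampling sequences on which no rate is needed.

\begin{theorem}[Central limit theorem without a mixing rate]\label{ThmDichotomy}
For a sampling sequence the following are equivalent.
\begin{enumerate}
\item Every strong mixing array is asymptotically normal.
\item Every array of fair signs for which $\sup_k\rho_k(n)$ decays exponentially is asymptotically normal.
\item The sequence does not contain expanders.
\item The sequence is fragmentable.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{ThmDichotomy}]
The implication (1)$\Rightarrow$(2) is trivial, (2)$\Rightarrow$(3) is Proposition~\ref{PropCounter}(1), and (3)$\Rightarrow$(4) is Lemma~\ref{LemCut}. We prove (4)$\Rightarrow$(1). As before, we may assume that the array is symmetric and that $W_k\Rightarrow W$. Let $\phi$ be the characteristic function of $W$.

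\emph{Step 1: $W$ is a sum of many small independent variables.} By a diagonal argument there are $r_k\to\infty$, $\epsilon_k\to0$ and sets $D_k\subseteq V_k$ with $|D_k|\le\epsilon_kN_k$ such that $V_k\setminus D_k$ splits into pieces of at most $\epsilon_kN_k$ nodes at mutual distance greater than $r_k$. Fix $M\in\N_+$. Distribute the pieces among $M$ groups $U_{k,1},\ldots,U_{k,M}$, always adding to a smallest group. For large $k$ we then have $|U_{k,j}|\le2N_k/M$.

By \eqref{EqCheb} and strong mixing, $S(D_k)/\sqrt{N_k}\to0$ in probability, and the vectors $(S(U_{k,j})/\sqrt{N_k})_{j\le M}$ are tight. Let $(W_{M,j})_{j\le M}$ be a weak limit point. Its coordinates are symmetric, and their sum has the law of $W$. They are independent by Proposition~\ref{PropTools}(1), applied $M-1$ times, since $\alpha_k(r_k)\to0$. For $\delta>0$ and every $n$, \eqref{EqCheb} also gives $\p(|W_{M,j}|>\delta)\le4\alpha(n)+1536\,b(n)K/(M\delta^2)$. Therefore
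\begin{equation}\label{EqNull}
\max_{j\le M}\p(|W_{M,j}|>\delta)\to0\qquad\text{as }M\to\infty.
\end{equation}
This alone does not exclude a Poisson component of $W$. To exclude it, we show that $W_M^*\coloneqq\max_j|W_{M,j}|$ tends to zero in probability.

\emph{Step 2: $W_M^*$ is small with probability bounded away from zero.} Choose $t_1>0$ with $\phi\ge1/2$ on $[0,t_1]$. The characteristic functions $\phi_{M,j}$ of the $W_{M,j}$ are real and continuous, and their product is $\phi$. So they are positive on $[0,t_1]$, and there $\sum_j(1-\phi_{M,j})\le-\log\phi\le\log2$. Averaging over $[0,t_1]$ gives
\[
\sum_{j\le M}\E\Big[1-\frac{\sin(t_1W_{M,j})}{t_1W_{M,j}}\Big]\le\log2 .
\]
Hence $\sum_j\p(|W_{M,j}|>\delta)\le C_\delta$, where $C_\delta$ does not depend on $M$. Independence, \eqref{EqNull} and the inequality $1-q\ge e^{-2q}$ for $0\le q\le1/2$ yield
\begin{equation}\label{EqPositive}
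\liminf_{M\to\infty}\p(W_M^*\le\delta)\ge e^{-2C_\delta}>0.
\end{equation}

\emph{Step 3: $W_M^*$ tends to zero.} Fix $n$. We apply \eqref{EqTwoSets} with $b=b(n)$, $s=2\delta$ and the seminorm
\[
\Phi(z)\coloneqq N_k^{-1/2}\max_{j\le M}\Big|\sum_{v\in U_{k,j}}z_v\Big|.
\]
Write $Z=Z^{\le}+Z^{>}$ with $Z_v^{\le}\coloneqq Z_v\ind\{|Z_v|\le H\}$. For $a\in\{x,y\}$,
\[
|\Phi(aZ)-\Phi(Z)|\le\Phi((a-1)Z^{>})+\Phi((a-1)Z^{\le}).
\]
Condition on $Z$ and bound the maximum over $j$ by the sum. Then \eqref{EqNoise} and the fourth moment bound of Proposition~\ref{PropLocal} give
\[
\E\,\Phi((a-1)Z^{>})^2\le2b\,\omega(H),\qquad
\E\,\Phi((a-1)Z^{\le})^4\le C_bH^4\sum_{j\le M}\frac{|U_{k,j}|^2}{N_k^2}\le\frac{2C_bH^4}{M}.
\]
Insert the resulting bound on $\p(\Delta>\delta)$ into \eqref{EqTwoSets}. Along the subsequence chosen in Step~1 we have $\Phi(Z)\Rightarrow W_M^*$. The portmanteau theorem for the open sets $(6\delta,\infty)$ and $(-\infty,2\delta)$ gives
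\[
\p(W_M^*>6\delta)\,\p(W_M^*\le\delta)\le\alpha(n)+C_b'\Big(\frac{\omega(H)}{\delta^2}+\frac{H^4}{M\delta^4}\Big),
\]
where $C_b'$ depends only on $b(n)$. Let $M\to\infty$, then $H\to\infty$, and finally $n\to\infty$. In view of \eqref{EqPositive}, we obtain $\p(W_M^*>6\delta)\to0$ for every $\delta>0$.

\emph{Step 4: conclusion.} The rest is classical. Choose $\delta_M\to0$ with $\p(W_M^*>\delta_M)\to0$. The sums $\sum_jW_{M,j}\ind\{|W_{M,j}|\le\delta_M\}$ converge in law to $W$. Their terms are independent, centered and bounded by $\delta_M$. Let $s_M^2$ be the variance of the $M$-th sum. If $\liminf_Ms_M=0$, then $W=0$. Otherwise the sums divided by $s_M$ converge to $\cN(0,1)$ by Lindeberg's theorem. Then $(s_M)$ is bounded and $W$ is centered normal.
\end{proof}

Under a condition on maximal correlations of the type used by \cite{peligrad}, the sums can be standardized by their mean and variance.

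\begin{corollary}[Standardized sums]\label{CorRho}
Let the array be strong mixing with $\sup_k\rho_k(n_0)<1$ for some $n_0$, and let $\liminf_k\Var(S_k)/N_k>0$. Assume that the sampling sequence does not contain expanders, or that $\liminf_n\alpha(n)\sqrt{b(n)}=0$. Then
\[
(S_k-\E S_k)/\sqrt{\Var S_k}\Rightarrow\cN(0,1).
\]
\end{corollary}
\begin{proof}[Proof of Corollary~\ref{CorRho}]
A greedy coloring splits $V_k$ into at most $b(n_0)$ classes, within each of which distinct nodes have distance at least $n_0$. Apply Proposition~\ref{PropTools}(3) to each class. The centered sum of $Z^{\le}$ has fourth moment at most $CH^4N_k^2$, and the centered sum of $Z^{>}$ has variance at most $C\omega(H)N_k$, with $C$ independent of $H$ and $k$. Hence the variables $(S_k-\E S_k)^2/N_k$ are uniformly integrable. Also $|\E S_k-m_k|\le\sqrt{\Var S_k}=\cO(\sqrt{N_k})$.

By Theorem~\ref{ThmDichotomy} or Theorem~\ref{ThmRate}, every subsequence has a further subsequence along which $(S_k-\E S_k)/\sqrt{N_k}$ has a normal limit. By uniform integrability this limit has mean zero and variance $\lim\Var(S_k)/N_k$.
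\end{proof}

The counterexamples of Proposition~\ref{PropCounter} satisfy their bounds for $\rho_k$, and they have $\Var S_k\ge N_k$. So the geometric condition and the rate $A^{-n/2}$ are exact for standardized sums of $\rho$-mixing arrays as well.

Finally, we return to the graphs of \cite{krebs}. Let $T$ be the rooted tree in which each node has $A$ children, and let $V_L$ consist of its first $L$ generations. A graph $G$ \emph{grows at the exponential rate $A$} if it arises from $T$ by adding edges whose endpoints have uniformly bounded distance in $T$.

\begin{corollary}[Exponentially growing graphs]\label{CorTree}
Let $Z$ be a random field on the nodes of $T$ with uniformly integrable squares.
\begin{enumerate}
\item If $G$ grows at the exponential rate $A$ and $\alpha_G(n)\to0$, then $Z$ is asymptotically normal along every sequence of finite sets whose sizes tend to infinity.
\item If $Z$ is uniformly bounded, $\sum_n\alpha_T(n)A^{n/2}<\infty$ and $\liminf_L\Var(S(V_L))/|V_L|>0$, then
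\[
\big(S(V_L)-\E S(V_L)\big)/\sqrt{\Var S(V_L)}\Rightarrow\cN(0,1).
\]
\item There is a graph $G$ of bounded degree, obtained from $T$ by adding edges within generations, and a field of fair signs with exponentially decaying $\alpha_G$ which is not asymptotically normal along $(V_L)$.
\end{enumerate}
\end{corollary}
\begin{proof}[Proof of Corollary~\ref{CorTree}]
(1) If the endpoints of all edges of $G$ have distance at most $s$ in $T$, then $\alpha_T(sn)\le\alpha_G(n)$. So $Z$ is strong mixing on $T$, and by Theorem~\ref{ThmDichotomy} it suffices to check fragmentability in $T$. Let $V$ be a set of $N$ nodes. Repeatedly mark a deepest node whose remaining subtree contains more than $\epsilon N$ nodes of $V$, and cut off this subtree. At most $1/\epsilon$ nodes are marked. Each component of $T$ without the marked nodes contains at most $\epsilon N$ nodes of $V$. Now delete all nodes of $V$ within distance $r$ of a marked node. Their number is bounded independently of $N$, and remaining nodes in different components have distance greater than $r$.

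(2) We first count pairs. Consider a node $j$ generations above the last generation of $V_L$; there are at most $A^{-j}|V_L|$ such nodes. A path of length $n$ in $V_L$ from this node goes $n-l$ steps up and then $l$ steps down, where $l\le(n+j)/2$. So it has at most $2A^{(n+j)/2}$ possible endpoints. Summing over $j$, we find at most $7A^{n/2}|V_L|$ ordered pairs at distance $n$. By Proposition~\ref{PropTools}(1),
\[
\sup_L\Big|\frac{\Var S(V_L)}{|V_L|}-\Gamma_L(n)\Big|\le C\sum_{l\ge n}\alpha_T(l)A^{l/2}\to0\qquad\text{as }n\to\infty .
\]
Theorem~\ref{ThmRate}(1) applies with $n_i=i$. Along a subsequence with $W_L\Rightarrow\cN(0,\sigma^2)$, \eqref{EqVariance} now shows that $\Var(S(V_L))/|V_L|\to\sigma^2$. Furthermore, $\E W_L^2\le2\Var(S(V_L))/|V_L|$ is bounded, so $\E W_L\to0$. The claim follows.

(3) For suitable $c>0$ there are $c$-expanders of every size with uniformly bounded degrees, see \cite{hlw}. Place one on each generation, and let the generations carry independent hidden sign fields with $\theta=1/2$. The proof of Proposition~\ref{PropCounter}(1) gives an exponential bound on the maximal correlations within each generation, with uniform constants. By Proposition~\ref{PropTools}(2) the same bound holds for the whole field. The modulus of the characteristic function of $S(V_L)/\sqrt{|V_L|}$ is at most that of the contribution of the last generation. The latter tends to $e^{-\kappa t^2/2}|\cos(\theta\sqrt\kappa\,t)|$ with $\kappa=1-1/A$, which has a zero.
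\end{proof}

\appendix
\section{Appendix}\label{Appendix}

For two $\sigma$-algebras we write $\alpha(\cG,\cH)$ for their strong mixing coefficient and $\rho(\cG,\cH)$ for their maximal correlation. Part (1) of the next proposition is the classical covariance inequality, see \cite{ibragimov}, Section~17.2. For part (2) see \cite{bradley05}, Section~5; the statement on $\rho$ is due to Cs\'aki and Fischer. Part (3) goes back to \cite{bradley92} and \cite{brycsmolenski}, and is the one-dimensional case of Theorems~2.1 and~2.3 in \cite{bradleytone}.

\begin{proposition}\label{PropTools}
\leavevmode
\begin{enumerate}
\item If $X$ and $Y$ are complex variables of modulus at most one which are measurable with respect to $\cG$ and $\cH$, respectively, then $|\E XY-\E X\,\E Y|\le16\,\alpha(\cG,\cH)$.
\item If the countably many $\sigma$-algebras $\cG_j\vee\cH_j$ are independent, then
\[
\alpha\Big(\bigvee_j\cG_j,\bigvee_j\cH_j\Big)\le\sum_j\alpha(\cG_j,\cH_j),\qquad
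\rho\Big(\bigvee_j\cG_j,\bigvee_j\cH_j\Big)=\sup_j\rho(\cG_j,\cH_j).
\]
\item Let $X_1,\ldots,X_N$ be centered, and let any two disjoint subfamilies have maximal correlation at most $r<1$. Then for $q\in\{2,4\}$
\[
\E\Big|\sum_jX_j\Big|^q\le C_r\Big(\sum_j\E|X_j|^q+\Big(\sum_j\E X_j^2\Big)^{q/2}\Big).
\]
\end{enumerate}
\end{proposition}

A graph is a \emph{dependency graph} for a family of variables if any two subfamilies indexed by disjoint sets with no edge between them are independent. The following estimates are standard in Stein's method, compare \cite{chenshao}. We include a proof because we need them without a lower bound on the variance.

\begin{proposition}\label{PropLocal}
Let $\zeta_v$, $v\in V$, be finitely many centered variables with $|\zeta_v|\le z_v$ for constants $z_v$. Suppose that they have a dependency graph whose closed neighborhoods have at most $D$ elements. Then $X\coloneqq\sum_v\zeta_v$ satisfies
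\[
\big|\E e^{iX}-e^{-\Var(X)/2}\big|\le C_D\sum_vz_v^3,\qquad\E X^4\le C_D|V|^2\max_vz_v^4 .
\]
\end{proposition}
\begin{proof}
Let $X_v$ and $X_v'$ be the sums of the $\zeta_u$ over all $u$ within one and within two steps of $v$, respectively. Let $\bar z_v$ be the sum of the $z_u$ over all $u$ within two steps of $v$, so that $\sum_v\bar z_v^3\le D^6\sum_vz_v^3$. Put $f(t)\coloneqq\E e^{itX}$ for $0\le t\le1$. The variable $\zeta_v$ is independent of $X-X_v$, and $\zeta_vX_v$ is independent of $X-X_v'$. Hence, with absolute implied constants,
\begin{align*}
\E\big[\zeta_ve^{itX}\big]=\E\big[\zeta_v(1-e^{-itX_v})e^{itX}\big]
&=it\,\E\big[\zeta_vX_ve^{itX}\big]+\cO(\bar z_v^3)\\
&=it\,\E[\zeta_vX_v]\,f(t)+\cO(\bar z_v^3).
\end{align*}
Summing over $v$ gives $f'(t)+t\Var(X)f(t)=\cO(\sum_v\bar z_v^3)$. Multiply by $e^{-(1-t^2)\Var(X)/2}\le1$ and integrate over $[0,1]$ to obtain the first bound.

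In the expansion of $\E X^4$, a term vanishes unless each of its four indices is equal or adjacent to one of the other three. There are at most $C_D|V|^2$ such terms, which gives the second bound.
\end{proof}

\end{document}
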